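\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\e}{\varepsilon}
\newcommand{\M}{\mathbf{M}}
\newcommand{\LO}{\mathbf{LO}}
\newcommand{\OW}{\mathbf{LOCC}^{\rightarrow}}
\newcommand{\LOCC}{\mathbf{LOCC}}
\newcommand{\SEP}{\mathbf{SEP}}
\newcommand{\PPT}{\mathbf{PPT}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Locally restricted measurements on any number of subsystems:\\
generic rates of data hiding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
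We estimate how well locally restricted measurements distinguish two
independent uniformly random mixed states on $(\C^d)^{\otimes k}$.
Write $D=d^k$. Up to constants independent of $d,k\geq2$, the typical bias is
$1/\sqrt D$ for local measurements without communication, $\sqrt{d/D}$ with
one-way communication, $\sqrt{dk\log k/D}$ for fully separable measurements,
and $1$ for measurements that are PPT across every cut. This answers two
questions of Aubrun and Lancien, on measurements without communication and on
many small subsystems. When $k\to\infty$ and $d=k^{o(1)}$, we also show that
the typical bias of LOCC with arbitrarily many rounds is $k^{o(1)}/\sqrt D$.
In this regime, separable measurements therefore outperform LOCC by a factor
$k^{1/2+o(1)}$ on most pairs of states.
\end{abstract}

\section{Introduction}

How much does each locality constraint cost when $k$ observers try to tell two
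typical states apart? For a family $\M$ of POVMs, the best achievable bias on
a pair $(\rho,\sigma)$ is proportional to the distinguishability norm
$\|\rho-\sigma\|_{\M}$ of Matthews, Wehner and Winter \cite{MWW}. Data hiding
\cite{DLT} occurs when this norm is much smaller than $\|\rho-\sigma\|_1$. We
study it for random states on $(\C^d)^{\otimes k}$, allowing either $d$ or $k$
to be large.

\subsection{What is known about typical states?}

The closest earlier work is that of Aubrun and Lancien \cite{AL}. Their main
theorem says that, for $k=2$, the PPT norm of $\rho-\sigma$ is typically of
order $1$, whereas the separable, LOCC and one-way LOCC norms are of order
$1/\sqrt d$. They extend the PPT and separable estimates to each fixed $k$.
Their lower bounds lose factors $c^{2^k}$ and $c^k$ respectively, and they
leave the case of many small subsystems open \cite[Section 7.4]{AL}. They also
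ask for the typical performance of measurements without communication, already
for two parties \cite[Section 7.2]{AL}.

The worst case is better understood. For two parties, the largest ratio
between the trace norm and any of these norms is of order $d$
\cite{MWW,LPW,CLP}, and Li \cite{Li} recently showed that it is $(1+o(1))d$.
Multipartite worst-case bounds appear in \cite{LW}, and bounds for multipartite
Werner states in \cite{ABL}. Specific examples show that separable
measurements can be strictly better than LOCC \cite{Bennett,CH}. These results
do not determine the typical values.

\subsection{The hierarchy for an arbitrary number of parties}

Theorem \ref{th:main} gives the typical local, one-way, separable and PPT norms
up to universal constants, for all $d$ and $k$. It answers both questions
above. The proof is in Sections \ref{sec:LO} and \ref{sec:SEP}.

Theorem \ref{th:locc}, proved in Section \ref{sec:LOCC}, treats LOCC with any
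number of rounds. For two parties, LOCC and separable measurements are
typically comparable \cite{AL}. We find that for $k$ qubits they typically
differ by a factor $k^{1/2+o(1)}$. Consequences for data hiding are drawn in
Section \ref{sec:appl}, and the Appendix lists the Gaussian tools we use.

\subsection{Notation}

Throughout, $d,k\geq 2$ and $D=d^k$. Positive constants $c,C,\dots$ are
universal and may vary from line to line. We write $A\preceq B$ for $A\leq CB$,
and $A\simeq B$ for $A\preceq B\preceq A$. Logarithms are natural, and
$\|\cdot\|_p$ is the Schatten norm. A GUE matrix is a standard Gaussian vector
in the space of Hermitian matrices with the inner product $\Tr AB$.

\section{Distinguishing generic states: statement of the results}

\subsection{The classes of measurements}

For a family $\M$ of finite POVMs and a Hermitian operator $\Delta$, set
\[ \|\Delta\|_{\M}=\sup_{(M_a)\in\M}\ \sum_a|\Tr M_a\Delta|\ \leq\ \|\Delta\|_1 . \]
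On $(\C^d)^{\otimes k}$ we consider the classes
$\LO\subset\OW\subset\LOCC\subset\SEP\subset\PPT$.
\begin{itemize}
\item $\LO$ consists of the tensor products of $k$ POVMs on $\C^d$.
\item In $\OW$, the parties measure once each, in the order $1,\dots,k$, and
each knows the earlier outcomes.
\item In $\LOCC$, they apply any finite sequence of local instruments. The
acting party and its instrument may depend on all earlier outcomes.
\item In $\SEP$, every effect is a tensor product of $k$ positive operators.
\item In $\PPT$, every effect stays positive under the partial transposition
$\Gamma_I$ of any set $I$ of parties.
\end{itemize}

\subsection{Typical performance of each class}

The uniform measure on states is the normalized Hilbert--Schmidt volume.

\begin{theorem}\label{th:main}
Let $d,k\geq2$, and let $\rho,\sigma$ be independent uniformly distributed
states on $(\C^d)^{\otimes k}$. With probability at least $1-Ce^{-cD}$,
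\begin{align*}
\|\rho-\sigma\|_{\LO}&\simeq\frac1{\sqrt D}, &
\|\rho-\sigma\|_{\OW}&\simeq\sqrt{\frac dD},\\
\|\rho-\sigma\|_{\SEP}&\simeq\sqrt{\frac{dk\log k}D}, &
\|\rho-\sigma\|_{\PPT}&\simeq1 .
\end{align*}
All constants are independent of $d$ and $k$.
\end{theorem}

For $k=2$, the last three estimates are those of \cite[Theorem 2]{AL}, with the
failure probability reduced from $e^{-cd}$ to $Ce^{-cd^2}$. The first one shows
that forbidding communication typically costs a further factor $\sqrt d$.

\begin{theorem}\label{th:locc}
Under the same assumptions, with probability at least $1-Ce^{-cD}$,
\[ \sqrt{\frac dD}\ \preceq\ \|\rho-\sigma\|_{\LOCC}\ \preceq\
\sqrt{\frac dD}\,\exp\Big(C\sqrt{\log k\cdot\log(d\log k)}\Big). \]
In particular, if $k\to\infty$ and $d=k^{o(1)}$, then with such probability
\[ \frac{\|\rho-\sigma\|_{\SEP}}{\|\rho-\sigma\|_{\LOCC}}=k^{1/2+o(1)} . \]
\end{theorem}

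\subsection{Reduction to mean width estimates}\label{sec:reduction}

Let $G$ be a GUE matrix on $(\C^d)^{\otimes k}$, and put
$\omega(\M)=\E\|G\|_{\M}/D$. Up to normalization, this is the mean width of the
dual unit ball of $\|\cdot\|_{\M}$.

\begin{theorem}\label{th:width}
For all $d,k\geq2$,
\[ \omega(\LO)\simeq1,\qquad \omega(\OW)\simeq\sqrt d,\qquad
\omega(\SEP)\simeq\sqrt{dk\log k},\qquad \omega(\PPT)\simeq\sqrt D, \]
and $\omega(\LOCC)\preceq\sqrt d\,\exp\big(C\sqrt{\log k\cdot\log(d\log k)}\big)$.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{th:main} and \ref{th:locc}, given Theorem
\ref{th:width}]
Let $G_0$ be the traceless part of $G$. In Gaussian form,
\cite[Proposition 3]{AL} states that every family $\M$ of POVMs on $\C^D$
satisfies
\begin{equation}\label{eq:mean}
\E\|\rho-\sigma\|_{\M}\simeq D^{-3/2}\,\E\|G_0\|_{\M}.
\end{equation}
Jensen's inequality and the triangle inequality give
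$\E\|G_0\|_{\M}\leq\E\|G\|_{\M}\leq\E\|G_0\|_{\M}+\sqrt D$. Each of our classes
contains the measurement in the computational basis, so
$\E\|G_0\|_{\M}\succeq D$. Hence
$\E\|\rho-\sigma\|_{\M}\simeq\omega(\M)/\sqrt D\succeq1/\sqrt D$.

A uniform state has the law of $XX^\dagger$, with $X$ uniform on the
Hilbert--Schmidt sphere of complex $D\times D$ matrices \cite{ZS}. On this
sphere, H\"older's inequality gives
$\|XX^\dagger-YY^\dagger\|_1\leq2\|X-Y\|_2$. L\'evy's lemma on a product of two
spheres of $\mathbf R^{2D^2}$ \cite[Lemma 4]{AL} therefore yields
\begin{equation}\label{eq:conc}
\PP\big(\big|\|\rho-\sigma\|_{\M}-\E\|\rho-\sigma\|_{\M}\big|>t\big)
\leq2e^{-cD^2t^2}.
\end{equation}
Take $t$ equal to half the expectation.
\end{proof}

\section{Generic gap between $\LO$ and $\OW$}\label{sec:LO}

\subsection{Proof that $\omega(\LO)\simeq1$}

The computational basis gives $\omega(\LO)\geq\sqrt{2/\pi}$. For the upper
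bound, the difficulty is that the number of outcomes is unrestricted. We reduce
it by sampling.

Split the parties into three blocks of sizes $\lfloor k/2\rfloor$,
$\lfloor k/2\rfloor$ and $k-2\lfloor k/2\rfloor$. Their dimensions
$D_1,D_2,D_3$ are at most $\sqrt D$. Define
\[ \Phi(G)=\sup\big|\Tr\big[G\,(X_1\otimes X_2\otimes X_3)\,A\,
(Y_1\otimes Y_2\otimes Y_3)^\dagger\big]\big|, \]
where $X_i,Y_i$ are $D_i\times D_i$ matrices with $\|X_i\|_4,\|Y_i\|_4\leq1$,
and $A$ is real diagonal with $\|A\|_\infty\leq1$. By H\"older's inequality,
the matrix paired with $G$ has Hilbert--Schmidt norm at most $1$. It is
real-multilinear in seven variables, each of real dimension at most $2D$. So
Lemma \ref{lem:multi} gives $\E\Phi(G)\preceq\sqrt D$.

Let $\mathrm M$ be a tensor product of POVMs on the three blocks. Splitting
effects does not decrease $\|G\|_{\mathrm M}$, so we assume that they have rank
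one. Choose an effect on block $i$ with probability proportional to its trace,
and let $x_i$ be a unit vector in its range. Then
$\E|x_i\rangle\langle x_i|=\Id/D_i$. With independent choices and
$x=x_1\otimes x_2\otimes x_3$, we have
$\|G\|_{\mathrm M}=D\,\E_x|\langle x|G|x\rangle|$.

Let $X_i$ have as columns $D_i$ independent copies of $x_i$. Two independent
copies have mean squared overlap $1/D_i$, so
\[ \E\|X_i\|_4^4=\E\|X_i^\dagger X_i\|_2^2=D_i+(D_i-1)\leq2D_i . \]
Each of the $D$ columns of $X=X_1\otimes X_2\otimes X_3$ is distributed as $x$.
Thus, for every fixed $G$,
\[ \|G\|_{\mathrm M}=\E_X\sum_{a=1}^D|(X^\dagger GX)_{aa}|
\leq\Phi(G)\,\E\|X\|_4^2\leq\sqrt{8D}\,\Phi(G). \]
The bound does not depend on $\mathrm M$, and so $\E\|G\|_{\LO}\preceq D$.

\subsection{Proof that $\omega(\OW)\simeq\sqrt d$}

Suppose the first $k-1$ parties use the computational basis and the last one
measures optimally. The value obtained is the sum of the trace norms of $D/d$
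GUE matrices of size $d$. Its mean is of order $D\sqrt d$.

For the upper bound, let $N_j=d^{-j}\|\cdot\|_{\OW}$ on $j$ parties, with
$N_0=|\cdot|$. Note that $N_j\leq d^{-j/2}\|\cdot\|_2$. For an operator $H$ on
$j$ parties and a unit vector $x\in\C^d$, let
$H_x=(\langle x|\otimes\Id)H(|x\rangle\otimes\Id)$. Decomposing the first
party's effects into rank-one terms shows that $N_j(H)\leq\sup_xN_{j-1}(H_x)$.

Let $\omega_j$ be the mean of $N_j$ on a GUE matrix. Apply the Chevet--Gordon
inequality \eqref{eq:chevet} to the set of rank-one projections on $\C^d$ and
the dual unit ball of $N_{j-1}$. It gives
\[ \omega_j\leq\omega_{j-1}+C\sqrt d\;d^{-(j-1)/2}. \]
Summing the geometric series, we get $\omega_k\preceq\sqrt d$.

\section{Sharp estimates for $\PPT$ and $\SEP$}\label{sec:SEP}

\subsection{Proof that $\omega(\PPT)\simeq\sqrt D$}

The upper bound follows from $\E\|G\|_1\simeq D^{3/2}$. For the lower bound we
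use, as in \cite{HLLM}, that a partial transpose of $G$ is again GUE. By
\eqref{eq:max}, the variable $\lambda=\max_I\|G^{\Gamma_I}\|_\infty$ satisfies
$\E\lambda\preceq\sqrt D+\sqrt k\preceq\sqrt D$. The effects
$(\Id\pm G/\lambda)/2$ form a PPT POVM. By the Cauchy--Schwarz inequality,
\[ \E\|G\|_{\PPT}\geq\E\frac{\|G\|_2^2}{\lambda}
\geq\frac{(\E\|G\|_2)^2}{\E\lambda}\succeq D^{3/2}. \]

\subsection{Proof that $\omega(\SEP)\simeq\sqrt{dk\log k}$}

For a Hermitian $Y$ and a product unit vector $x$, write
$Y(x)=\langle x|Y|x\rangle$. We have $\|G\|_{\SEP}\leq D\sup_x|G(x)|$, so the
upper bound follows from Lemma \ref{lem:multi} with $2k$ variables in $\C^d$.
This half is known \cite{AS,AL}.

For the lower bound we use the dual formula (compare \cite{BCJ})
\begin{equation}\label{eq:dual}
\|G\|_{\SEP}=\inf\{\Tr Y:\ Y(x)\geq|G(x)|\text{ for all product unit vectors }x\}.
\end{equation}
Indeed, the left side is the maximum of $\Tr G(M_+-M_-)$ over $M_\pm$ in the
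separable cone with $M_++M_-=\Id$. The right side is the dual conic program,
which is strictly feasible.

We will test the constraint in \eqref{eq:dual} against a density that favours
large values of $|G(x)|$, yet integrates every feasible $Y$ almost as the
uniform measure does.

Integrals and $L^p$ norms below refer to the product of the uniform measures on
the $k$ unit spheres. Thus $\int Y=\Tr Y/D$. Let $\Pi$ be the orthogonal
projection of $L^2$ onto the space of functions $x\mapsto Y(x)$. On one party,
\begin{equation}\label{eq:two}
\int Y(x)Y'(x)\,dx=\frac{\Tr YY'+\Tr Y\Tr Y'}{d(d+1)} .
\end{equation}
It follows that $\Pi$ has kernel
$K(x,y)=\prod_i\big(d(d+1)|\ip{x_i}{y_i}|^2-d\big)$.

On one party, \eqref{eq:two} also gives $\int Y^2\leq2(\int Y)^2$ whenever the
function $Y$ is nonnegative. Integrating out the parties one at a time, we get
$\|Y\|_{L^2}\leq2^{k/2}\int Y$ on $k$ parties. By interpolation, for $p\geq2$
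with conjugate exponent $p'$,
\begin{equation}\label{eq:interp}
\|Y\|_{L^{p'}}\leq2^{k/p}\int Y\qquad\text{if }Y(x)\geq0\text{ for all product }x .
\end{equation}

Let $H_m$ be the monic Hermite polynomials. The variables $G(x)$ are standard
Gaussians with covariance $|\ip xy|^2$. The second moment of $[\Pi H_m(G)](x)$
does not depend on $x$, by local unitary invariance. Averaging it over $x$
gives
\begin{equation}\label{eq:chaos}
\E\,[\Pi H_m(G)](x)^2=m!\iint K(y,y')|\ip y{y'}|^{2m}\,dy\,dy'=m!\,w_m^k,
\qquad w_m=\frac{dm+1}{\binom{d+m}m}.
\end{equation}
Here we used that $|\ip y{y'}|^{2m}$ has mean $\binom{d+m-1}m^{-1}$ on one
party.

\begin{lemma}\label{lem:w}
There are universal constants $p\geq2$ and $\e>0$ such that, for all
$d,k,m\geq2$,
\[ 4^{k/p}\Big(\frac{\e dk\log k}m\Big)^mw_m^k\leq1 . \]
\end{lemma}

We first finish the proof assuming the lemma. Set
\[ \beta^2=\frac{\e dk\log k}{100\,ep},\qquad
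\varphi(t)=e^{-\beta^2/2}\cosh(\beta t)=\sum_{m\text{ even}}\frac{\beta^m}{m!}H_m(t),
\qquad U=2^{k/p}\|\Pi\varphi(G)-1\|_{L^p}. \]
For fixed $x$, the variable $[\Pi H_m(G)](x)$ lies in the $m$-th Wiener chaos.
Hypercontractivity, \eqref{eq:chaos}, the bound $m!\geq(m/e)^m$ and Lemma
\ref{lem:w} give
\[ \E U\leq(\E U^p)^{1/p}\leq2^{k/p}\sum_{m\geq2}
\frac{(p\beta^2)^{m/2}}{\sqrt{m!}}\,w_m^{k/2}\leq\sum_{m\geq2}10^{-m}=\frac1{90}. \]
Let $Z=\int\varphi(G)\mathbf 1_{|G|<\beta/10}$. If $g$ is a standard Gaussian,
\[ \E Z=\PP(|g+\beta|<\beta/10)\leq\frac{\beta}{5\sqrt{2\pi}}\,e^{-0.4\beta^2}
\leq\frac1{16}. \]
So with probability at least $1/2$, both $U$ and $Z$ are at most $1/4$. On this
event, $\int\varphi(G)=\int\Pi\varphi(G)\geq3/4$. By H\"older's inequality and
\eqref{eq:interp}, every $Y$ feasible in \eqref{eq:dual} then satisfies
\[ \frac\beta{20}\leq\int|G|\,\varphi(G)\leq\int Y\varphi(G)
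=\int Y\,\Pi\varphi(G)\leq(1+U)\int Y\leq\frac54\,\frac{\Tr Y}D . \]
Hence $\omega(\SEP)\geq\beta/50\succeq\sqrt{dk\log k}$.

\begin{proof}[Proof of Lemma \ref{lem:w}]
Let $a=\min(d,m)$ and $b=\max(d,m)$, so that
$w_m=(ab+1)\,a!/\prod_{j=1}^a(b+j)$. We claim that
\begin{equation}\label{eq:wb}
w_m\leq e^{-ca}\qquad\text{and}\qquad w_m\leq(2a/b)^{a-1}.
\end{equation}
The expression for $w_m$ decreases in $b$. So it is at most
$(a^2+1)/\binom{2a}a$, which is at most $5/6$ and decays exponentially in $a$.
This gives the first bound. The second follows from $ab+1\leq a(b+1)$ and
$a\cdot a!\leq(2a)^{a-1}$.

Suppose $m\leq d$. Then \eqref{eq:wb} gives
$w_m^2\leq\min\{1,(2m/d)^{2m-2}\}\leq(2m/d)^m$ and
$w_m^{k-2}\leq e^{-cm(k-2)}$. If $4^{1/p}\leq e^c$, the quantity in the lemma
is at most $(2\e e^{2c}e^{-ck/2}k\log k)^m$. This is at most $1$ for small
$\e$.

Suppose $u=m/d>1$. Then \eqref{eq:wb} gives $\log(1/w_m)\geq c'd(1+\log u)$.
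If $4^{1/p}\leq e^{c'}$, it suffices to have
\[ u\log(\e k\log k/u)\leq\tfrac12c'k(1+\log u). \]
For $u\geq\sqrt k$, the left side is at most $\e k\log k\leq2\e k\log u$. For
$u<\sqrt k$, it is at most $2\sqrt{u\e k\log k}\preceq\sqrt\e\,k$. A small $\e$
works in both cases.
\end{proof}

\section{Generic gap between $\LOCC$ and $\SEP$ for many parties}\label{sec:LOCC}

We regard an LOCC measurement as a martingale in which one party moves at a
time, like the bi-martingales of \cite{AH}. The ideas of stopping a protocol at
an intermediate stage and of refining its steps come from \cite{Bennett}; see
also \cite{CLMO}.

The proof has four steps. We first reduce to a fixed starting point at which
the parties are almost pure. We then compare their small moves with independent
random variables, and estimate polynomials in those variables. Finally, we
expand the value of any protocol into a short sum of such polynomials.

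Put
\[ \Lambda=d\log k,\qquad S=40\log k,\qquad
\delta=\exp\big(-\sqrt{\log k\log\Lambda}\big). \]
We may assume that $\log\Lambda\leq c_0\log k$ for a small universal $c_0$.
Otherwise the claim follows from $\omega(\SEP)\preceq k\sqrt d$. Under this
assumption, $k$ and $\Lambda$ are large, $d\leq k$, and
\begin{equation}\label{eq:delta}
1/k\leq\delta\leq\Lambda^{-1/\sqrt{c_0}}.
\end{equation}

For $d\times d$ matrices we write $\ip XY=\Tr X^\dagger Y$ and $|X|=\|X\|_2$.
For a $k$-tuple $v$ of such matrices, we write
$v^\otimes=v_1\otimes\dots\otimes v_k$ and $G(v)=\Tr Gv^\otimes$. Let
$\|G\|_*=\sup\{|G(v)|:|v_i|\leq1\text{ for all }i\}$. Lemma \ref{lem:multi}
gives $\E\|G\|_*\preceq k^2$.

\subsection{Reduction to an almost pure starting point}

A \emph{protocol} is a martingale $(x(t))_{t=0}^T$, on a finite probability
space, whose values are $k$-tuples of states on $\C^d$. Each step is allotted
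to one party, as a function of the past, and only that party's coordinate may
change. Define
\[ V(x,G)=\sup\E|G(x(T))|, \]
where $G$ is fixed and the supremum is over protocols starting at $x$. This is
a seminorm in $G$.

In an LOCC measurement, the effect accumulated along a history is a product
$E=\bigotimes_iE_i$. When party $i$ acts, the new effects sum to $E$ and differ
from it only in factor $i$. Give the history probability $\Tr E/D$ and set
$x_i=E_i/\Tr E_i$. This defines a protocol, and shows that
\[ \|G\|_{\LOCC}\leq D\;V\big((\Id/d,\dots,\Id/d),G\big). \]
Let $s(x)=\sum_i(1-|x_i|^2)$.

\begin{lemma}\label{lem:start}
We have $\omega(\LOCC)\preceq1+\sup\{\E V(x,G):s(x)\leq11\log k\}$.
\end{lemma}

\begin{proof}
For a protocol starting at $x$, we have $\E|G(x(T))|=\Tr GA$, where
$A=\E[\pm x(T)^\otimes]$ for suitable random signs. States have nonnegative
inner products, so $\|A\|_2\leq\|x^\otimes\|_2\leq e^{-s(x)/2}$. Hence
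$V(x,\cdot)$ is $e^{-s(x)/2}$-Lipschitz.

Take a protocol starting at $(\Id/d,\dots,\Id/d)$, where $s\geq k/2$. Extend it
so that it ends in pure states; this does not decrease its value. Stop it when
first $s\leq10\log k$. A step changes $s$ by at most $1$. So $\|G\|_{\LOCC}/D$
is at most the supremum of $V(x,G)$ over those $x$ with
$|s(x)-10\log k|\leq1$.

For such an $x$, approximate each $x_i$ by a point $z_i$ of a fixed
$1/(kd)$-net of states, of cardinality $k^{Cd^2}$. Put
\[ x_i'=\frac{z_i+\Id/(kd)}{1+1/k}. \]
Then $x_i'$ is a state and $x_i\leq(1+1/k)x_i'$. A protocol starting at $x'$
can therefore reach $x$ with probability at least $(1+1/k)^{-k}$, and so
$V(x,G)\leq eV(x',G)$. Also $|x_i'-x_i|\preceq1/k$, whence
$s(x')=10\log k+O(1)$. There are at most $k^{Ckd^2}$ such tuples $x'$, and each
$V(x',\cdot)$ is $Ck^{-5}$-Lipschitz. Now apply \eqref{eq:max}.
\end{proof}

From now on we fix $x$ with $s(x)\leq11\log k$. Let $e_i$ be the projection
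onto a top eigenvector of $x_i$. Given a protocol starting at $x$, put
$\eta_i(t)=1-\ip{e_i}{x_i(t)}\in[0,1]$. Then
\begin{equation}\label{eq:eta}
\sum_i\eta_i(0)\leq11\log k,\qquad|x_i(t)-e_i|^2\leq2\eta_i(t).
\end{equation}

It is convenient to make time continuous. Realize the outcome of each step as a
function of the past and of the increment of a Brownian motion over the
corresponding unit interval. Set $x(t)=\E[x(T)\,|\,\cF_t]$ for real
$t\in[0,T]$, where $(\cF_t)$ is the Brownian filtration. All martingales below
are then continuous.

We say that a bounded martingale \emph{belongs to party $i$} if it is constant
on every unit interval not allotted to $i$. This property is preserved by
stopping and by linear combinations. On each interval only one party moves, so:
\begin{center}
$(\star)$\quad A product of martingales belonging to distinct parties is a
martingale.
\end{center}
The same holds for martingales started at a stopping time.

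\subsection{Comparison with independent variables}

Let $h_r=2^r/k$, and let $R$ be the least integer with $h_R>2\delta$. Put
$q=2d^2$ and $B=16qR$, so that $B\preceq\Lambda^2$. For party $i$, choose a
real orthonormal basis $f_1,\dots,f_q$ of the complex $d\times d$ matrices,
with $f_1=e_i$ and $f_2=\sqrt{-1}\,e_i$. Set $a_{l,r}=16h_r$ for $l\leq2$, and
$a_{l,r}=16\sqrt{h_r}$ for $l>2$.

Let $\Theta$ be the set of $\theta\in\{1/k,2/k,\dots,1\}^k$ with
$\sum_i\theta_i\leq S+1$. For $\theta\in\Theta$, define independent centred
matrices $\xi_1,\dots,\xi_k$ as follows. For $1\leq l\leq q$ and $0\leq r<R$,
the matrix $\xi_i$ takes each of the two values
\[ \pm qR\,a_{l,r}f_l\qquad\text{with probability}\qquad
\frac{\min(1,\theta_i/h_r)}{2qR}, \]
and in that case we put $\chi_i=h_r$. With the remaining probability,
$\xi_i=0$ and $\chi_i=0$. Thus
\begin{equation}\label{eq:xi}
|\xi_i|^2\leq B^2\chi_i,\qquad|\ip{e_i}{\xi_i}|\leq B\chi_i,\qquad
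\chi_i\leq2\delta,\qquad\E\chi_i\leq\theta_i .
\end{equation}

\begin{lemma}\label{lem:dom}
Let $\tau$ be a stopping time and let $\theta\in\Theta$ be
$\cF_\tau$-measurable. For each $i$, let $\lambda_i$ and $\zeta_i$ be a real
and a matrix martingale on $[\tau,T]$, both belonging to party $i$. Write
$\lambda_i^*(t)=\max_{[\tau,t]}\lambda_i$, and assume that
\[ \lambda_i(\tau)=\theta_i,\quad0\leq\lambda_i\leq2\delta,\quad\zeta_i(\tau)=0,
\quad|\zeta_i|^2\leq32\lambda_i^*,\quad|\ip{e_i}{\zeta_i}|\leq2\lambda_i^* . \]
If $F$ is a function of $k$ matrices that is convex in each of them, then
$\E[F(\zeta(T))\,|\,\cF_\tau]\leq\E_\xi F(\xi)$.
\end{lemma}

\begin{proof}
Fix a party and omit its index. Let $T_r$ be the first time $t\geq\tau$ with
$\lambda(t)\geq h_r$, or $T$ if there is none. Then $T_0=\tau$ and $T_R=T$. Put
\[ \zeta^{(r)}(t)=\zeta(t\wedge T_{r+1})-\zeta(t\wedge T_r),\qquad
p_r(t)=\min\big(1,\lambda(t\wedge T_r)/h_r\big). \]
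The process $p_r$ is a martingale: it is identically $1$ if
$\lambda(\tau)\geq h_r$, and otherwise the minimum can be omitted.

If $\zeta^{(r)}(t)\neq0$, then $T_r<t\wedge T_{r+1}$. In that case $p_r(t)=1$
and $\lambda^*(t\wedge T_{r+1})\leq2h_r$. So the coordinates of $\zeta^{(r)}$
in the basis $(f_l)$ always satisfy $|\zeta_l^{(r)}|\leq a_{l,r}\,p_r$.
Consequently
\[ \pi_{l,r,\pm}=\frac1{2qR}\Big(p_r\pm\frac{\zeta_l^{(r)}}{a_{l,r}}\Big),
\qquad\pi_0=1-\sum_{l,r,\pm}\pi_{l,r,\pm} \]
are nonnegative martingales belonging to this party. We read them as a
probability distribution on the points $\pm qRa_{l,r}f_l$ and $0$. Its mean at
time $t$ is $\zeta(t)$, and at time $\tau$ it is the law of $\xi_i$.

Given the whole path, draw one point for each party, independently, from these
distributions at time $T$. By Jensen's inequality in each variable,
$F(\zeta(T))$ is at most the conditional mean of $F$ at the drawn tuple. By
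$(\star)$, the law of that tuple given $\cF_\tau$ is the product of the
distributions at time $\tau$. This is the law of $\xi$.
\end{proof}

\subsection{Polynomials in the independent variables}

Let $Q_m(v,\zeta)$ be the coefficient of $z^m$ in $(v+z\zeta)^\otimes$. It is
affine in each $v_i$ and in each $\zeta_i$.

Fix a grid $\cN$ of at most $k^{Cd^2}$ Hermitian matrices of trace one, with
the following property. Every Hermitian matrix of trace one and norm at most
$3$ is an average of grid points at distance at most $1/k$ from it. Put
\[ \cV=\Big\{v\in\cN^k:\ \sum_i(|v_i|^2-1)\leq9,\quad
\sum_i|v_i-e_i|^2\leq19S\Big\}. \]
For $u\in\cN^k$ and $\theta\in\Theta$, define
\[ F_{m,u}(\zeta)=\max_v|\Tr G\,Q_m(v,\zeta)|,\qquad
\Psi_{m,u,\theta}(G)=\E_\xi F_{m,u}(\xi). \]
The maximum is over those $v\in\cV$ that differ from $u$ in at most $S/\delta$
coordinates, and it is $0$ if there are none. The function $F_{m,u}$ is convex
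in each $\zeta_i$, and $\Psi_{m,u,\theta}$ is a seminorm.

\begin{lemma}\label{lem:psi}
For $0\leq m\leq S$, we have
\[ \E\Psi_{m,u,\theta}(G)\leq\delta^{-1/2}\Lambda^{C(m+1)}
\qquad\text{and}\qquad
\Psi_{m,u,\theta}(G)\leq e^{CS}\delta^{m/4}\|G\|_2 . \]
\end{lemma}

\begin{proof}
Let $H=S+\sum_i\chi_i$ and $v\in\cV$. By \eqref{eq:xi} and the Cauchy--Schwarz
inequality, $\sum_i|\xi_i|^2\leq B^2H$ and
$\sum_i|\ip{v_i}{\xi_i}|\leq6BH$. For $|z|=1/(BH)$, this gives
\[ \|(v+z\xi)^\otimes\|_2^2\leq\exp\sum_i\big(|v_i+z\xi_i|^2-1\big)\leq e^{22}. \]
Cauchy's estimate then yields $\|Q_m(v,\xi)\|_2\preceq(BH)^m$. The maximum
defining $F_{m,u}$ has at most $k^{Cd^2S/\delta}$ terms. So \eqref{eq:max},
applied for fixed $\xi$, gives
\[ \E\Psi_{m,u,\theta}(G)\preceq\sqrt{d^2S\log k/\delta}\;B^m\,\E H^m . \]
The $\chi_i$ are independent and lie in $[0,1]$, so $\E e^{H/S}\leq C$ by
\eqref{eq:xi}. Hence $\E H^m\preceq m!\,S^m\leq S^{2m}$, and the first
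inequality follows.

For the second, we use operators acting on the Hilbert space of matrices. Let
$P_i$ be the orthogonal projection onto $\C e_i$, and put
\[ W_i=P_i+\tfrac12P_i^\perp,\qquad W=\bigotimes_iW_i,\qquad
Z_i:X\mapsto(\Tr X)\,\xi_i,\qquad Z=\sum_{|I|=m}\ \bigotimes_{i\in I}Z_i , \]
with the identity on the factors outside $I$. Since $\Tr v_i=1$, we have
$Q_m(v,\xi)=Zv^\otimes$. For $v\in\cV$,
\[ \ip{v^\otimes}{W^{-1}v^\otimes}=\prod_i\big(|v_i|^2+|P_i^\perp v_i|^2\big)
\leq e^{9+19S}. \]
By the Cauchy--Schwarz inequality,
$F_{m,u}(\xi)^2\leq e^{9+19S}\ip G{ZWZ^\dagger G}$.

Each value of $\xi_i$ lies in the range of $P_i$ or of $P_i^\perp$. With
$\gamma=4dB^2\delta$, it follows from \eqref{eq:xi} that
\[ \E Z_iW_iZ_i^\dagger\leq d\,\E|\xi_i\rangle\langle\xi_i|
\leq\tfrac\gamma2\big(\theta_iP_i+P_i^\perp\big). \]
The $\xi_i$ are independent and centred, so terms involving two different sets
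$I$ have mean zero. Therefore
\[ \E ZWZ^\dagger=\sum_{|I|=m}\ \bigotimes_{i\in I}\E Z_iW_iZ_i^\dagger\otimes
\bigotimes_{i\notin I}W_i\ \leq\ \gamma^m\bigotimes_i
\Big(W_i+\tfrac12\big(\theta_iP_i+P_i^\perp\big)\Big). \]
The last tensor product has operator norm $\prod_i(1+\theta_i/2)\leq e^S$.
Finally, $\gamma\leq\sqrt\delta$ by \eqref{eq:delta}.
\end{proof}

\subsection{Proof of the upper bound on $\omega(\LOCC)$}

Fix $G$ and a protocol starting at $x$, with $T\geq1$. Until the last
paragraph, probabilities refer to the protocol. Let
$L=\lceil C_1S/\log(1/\delta)\rceil$, where the universal constant $C_1$ is
chosen below, independently of $c_0$. For small $c_0$ we have $2L\leq S$.

\paragraph{Cutting time into epochs.}
Let $\tilde x_i$ and $\tilde\eta_i$ be $x_i$ and $\eta_i$ stopped at the first
time when $\eta_i\geq\delta$. Put $y_i=x_i(T)-\tilde x_i(T)$. Consider the
Euclidean martingale
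\[ M=\Big(\tilde x_1,\dots,\tilde x_k,\sum_i\tilde\eta_i\Big). \]
By $(\star)$ and \eqref{eq:eta},
$\E|M(T)-M(0)|^2\leq3\sum_i\eta_i(0)\leq33\log k$. Set $t_0=0$. Let $t_{j+1}$
be the first time $t\geq t_j$ with $|M(t)-M(t_j)|^2=\delta$, or $T$ if there is
none. Let $J$ be the first index with $t_J=T$. Martingale increments are
orthogonal, so
\begin{equation}\label{eq:J}
\E J\leq1+33\log k/\delta\leq S/\delta .
\end{equation}
Define the tuples
\[ v^j=\tilde x(t_j)+y,\qquad\zeta^j=\tilde x(T)-\tilde x(t_j),\qquad
\Delta^j=\tilde x(t_{j+1})-\tilde x(t_j). \]
Then $x(T)=v^j+\zeta^j$, $\zeta^j=\zeta^{j+1}+\Delta^j$ and
$v^{j+1}=v^j+\Delta^j$. Each $v_i^j$ has trace one and norm at most $3$.

\paragraph{A good event.}
Let $\Omega_1$ be the event that $\sum_i\eta_i(T)\leq S$ and
$\sup_t\sum_i\tilde\eta_i(t)\leq S$. By $(\star)$, the products
$\prod_i(1+\eta_i)$ and $\prod_i(1+\tilde\eta_i)$ are martingales, with initial
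value at most $k^{11}$. Since $1+\eta\geq2^\eta$ on $[0,1]$, Doob's inequality
gives $\PP(\Omega_1^c)\leq2k^{11}2^{-S}$. On $\Omega_1$, at most $S/\delta$ of
the $y_i$ are nonzero, and \eqref{eq:eta} gives
\begin{equation}\label{eq:near}
\sum_i|v_i^j-e_i|^2\leq18S\qquad\text{for all }j .
\end{equation}

Next we bound $\sum_i(|v_i^j|^2-1)$. Fix $j$ and let
$\alpha_i=\ip{v_i^j}{\zeta_i^j}$. Since $|v_i^j+\zeta_i^j|\leq1$, we have
$|v_i^j|^2-1\leq-2\alpha_i$. The number $\alpha_i$ is the final value of
\[ \big\langle\tilde x_i(t_j)+x_i(t)-\tilde x_i(t),\
\tilde x_i(t)-\tilde x_i(t_j)\big\rangle,\qquad t\geq t_j . \]
This process starts at $0$. It is a martingale belonging to party $i$, because
its first factor moves only after the second has stopped. So
$\E[\prod_i(1-S\alpha_i)\,|\,\cF_{t_j}]=1$ by $(\star)$.

We always have $|\zeta_i^j|^2\leq8\delta$ and
$|\ip{e_i}{\zeta_i^j}|\leq\delta$. In particular $|\alpha_i|\leq9\sqrt\delta$.
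On $\Omega_1$,
\[ \sum_i\alpha_i^2\leq2\sum_i|\ip{e_i}{\zeta_i^j}|^2
+16\delta\sum_i|v_i^j-e_i|^2\preceq\delta S . \]
By \eqref{eq:delta}, it follows that $S|\alpha_i|\leq1/2$ always, and that
$\prod_i(1-S\alpha_i)\geq\exp(-S\sum_i\alpha_i-1)$ on $\Omega_1$. Markov's
inequality gives
$\PP(\Omega_1,\ \sum_i\alpha_i<-1\,|\,\cF_{t_j})\leq e^{1-S}$. The event
$\{j<J\}$ lies in $\cF_{t_j}$. Summing over $j$ with \eqref{eq:J}, we find that
\[ \Omega=\Omega_1\cap\Big\{\sum_i(|v_i^j|^2-1)\leq2\text{ for all }j<J\Big\}
\qquad\text{satisfies}\qquad\PP(\Omega^c)\leq k^{-10}. \]

\paragraph{The expansion.}
Let $X^j_{a,b}$ be the coefficient of $z^aw^b$ in
$G(v^j+z\zeta^{j+1}+w\Delta^j)$, and let
\[ Y_j=\sum_{m<L}\Tr G\,Q_m(v^j,\zeta^j). \]
Setting $w=z$ shows that $Y_j=\sum_{a+b<L}X^j_{a,b}$. Setting $w=1$ shows that
$Y_{j+1}=\sum_{a<L}\sum_bX^j_{a,b}$. Since $Y_J=G(x(T))$, we obtain
\begin{equation}\label{eq:expand}
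G(x(T))=Y_0+\sum_{j<J}\ \sum_{a<L\leq a+b}X^j_{a,b}.
\end{equation}

\paragraph{The terms with $b\geq L$.}
Take $|z|=1$ and $|w|=\delta^{-1/2}$, and write
$v_i^j+z\zeta_i^{j+1}+w\Delta_i^j=e_i+g_i$. The definition of the epochs gives
$\sum_i|w\Delta_i^j|^2\leq1$ and $|\sum_i\ip{e_i}{w\Delta_i^j}|\leq1$. So on
$\Omega_1$ we have $\sum_i|g_i|^2\preceq S$ and
$|\sum_i\ip{e_i}{g_i}|\preceq S$. Hence $\prod_i|e_i+g_i|\leq e^{CS}$, and
Cauchy's estimate gives
\begin{equation}\label{eq:tail}
\sum_{a<L}\ \sum_{b\geq L}|X^j_{a,b}|\leq2L\,e^{CS}\delta^{L/2}\|G\|_* .
\end{equation}

\paragraph{The other terms.}
With $m=a+b$, the number $X^j_{a,b}$ is the coefficient of $w^b$ in
$\Tr G\,Q_m(v^j,\zeta^{j+1}+w\Delta^j)$. So $|X^j_{a,b}|$ is at most the mean
modulus of this polynomial on the circle $|w|=1$.

Round each $\tilde x_i(t_j)$ independently and without bias to a point
$u_i\in\cN$ within distance $1/k$. The law of $u$ is $\cF_{t_j}$-measurable.
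When $y_i=0$, the point $u_i$ is also a rounding of $v_i^j$. Round the other
$v_i^j$ in the same way. On $\Omega$, for $j<J$, the resulting tuple lies in
$\cV$, by \eqref{eq:near} and the definition of $\Omega$. It differs from $u$
in at most $S/\delta$ coordinates. Since $Q_m$ is affine in each $v_i$, we get
on this event
\[ |\Tr G\,Q_m(v^j,\zeta)|\leq\E_uF_{m,u}(\zeta)\qquad\text{for every }\zeta . \]

We now apply Lemma \ref{lem:dom} with $\tau=t_j$ to
\[ \zeta_i(t)=\tilde x_i(t)-\tilde x_i(t\wedge t_{j+1})
+w\big(\tilde x_i(t\wedge t_{j+1})-\tilde x_i(t_j)\big),\qquad|w|=1 . \]
If $\tilde\eta_i(t_j)<\delta$, let $\theta_i$ be the least multiple of $1/k$
exceeding $\tilde\eta_i(t_j)$, and put
$\lambda_i=\tilde\eta_i+\theta_i-\tilde\eta_i(t_j)$. Otherwise $\zeta_i$
vanishes, and we put $\lambda_i\equiv\theta_i=1/k$. The required bounds follow
from \eqref{eq:delta} and \eqref{eq:eta}. The event $\{\theta\in\Theta\}$ lies
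in $\cF_{t_j}$ and contains $\Omega$. Therefore, on $\{j<J\}$,
\begin{equation}\label{eq:mainterm}
\E\big[\,|X^j_{a,b}|\,\mathbf 1_\Omega\ \big|\ \cF_{t_j}\big]
\leq\max_{u\in\cN^k,\ \theta\in\Theta}\Psi_{a+b,u,\theta}(G).
\end{equation}
The same argument with $j=0$ and $w=1$ gives
\begin{equation}\label{eq:base}
\E\big[\,|Y_0|\,\mathbf 1_\Omega\big]\leq\sum_{m<L}\E_u\Psi_{m,u,\theta^0}(G).
\end{equation}
In \eqref{eq:base}, both $\theta^0$ and the law of $u$ depend only on $x$. This
is why the terms of low degree require no maximum over $u$ and $\theta$.

\paragraph{Conclusion.}
Combine \eqref{eq:J} and \eqref{eq:expand}--\eqref{eq:base}, and use
$|G(x(T))|\leq\|G\|_*$ outside $\Omega$. The resulting bound does not depend on
the protocol, so
\begin{align*}
V(x,G)\leq{}&\sum_{m<L}\E_u\Psi_{m,u,\theta^0}(G)
+\frac{SL^2}\delta\max_{L\leq m<2L}\ \max_{u,\theta}\Psi_{m,u,\theta}(G)\\
&+\Big(\frac{2SL}\delta\,e^{CS}\delta^{L/2}+k^{-10}\Big)\|G\|_* .
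\end{align*}
We have $\delta^L\leq e^{-C_1S}$. Choose $C_1$ so that the coefficient of
$\|G\|_*$ is at most $2k^{-10}$, and so that the seminorms in the maximum are
$k^{-10}$-Lipschitz by Lemma \ref{lem:psi}. There are at most $k^{Ckd^2}$ of
these seminorms. Taking the expectation over $G$, and using \eqref{eq:max} and
Lemma \ref{lem:psi}, we get
\[ \E V(x,G)\preceq\delta^{-3/2}\Lambda^{CL}
\leq\exp\big(C\sqrt{\log k\log\Lambda}\big), \]
because $L\preceq\sqrt{\log k/\log\Lambda}$. By Lemma \ref{lem:start}, this
completes the proof of Theorem \ref{th:width}.\qed

\section{Consequences for quantum data hiding}\label{sec:appl}

Data hiding schemes usually call for orthogonal states, or for many states at
once. Our estimates cover both situations.

\begin{corollary}
Let $d,k\geq2$. With probability at least $1-Ce^{-cD}$, the estimates of
Theorems \ref{th:main} and \ref{th:locc} hold
\begin{enumerate}
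\item[(i)] simultaneously for all pairs among $\lfloor e^{cD}\rfloor$
independent uniform states;
\item[(ii)] when $d$ is even, for the normalized projections $\rho,\sigma$ onto
a Haar-distributed subspace of dimension $D/2$ and onto its orthogonal
complement.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is a union bound. For the pair in (ii), the estimates \eqref{eq:mean}
and \eqref{eq:conc} are established in the proof of \cite[Theorem 5]{AL}, by an
argument that does not use the tensor structure. Section \ref{sec:reduction}
needs nothing else about the states.
\end{proof}

For two parties, $\|\Delta\|_1\preceq d\,\|\Delta\|_{\LO}$ holds for every
Hermitian $\Delta$ \cite{MWW,CLP,Li}. Theorem \ref{th:main} shows that a
typical pair attains this bound up to a constant. Against two observers who do
not communicate, generic states are thus essentially optimal for hiding a bit.

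\section{Remarks and questions}

\subsection{Do further rounds help on typical states?}

Theorem \ref{th:locc} does not determine the LOCC norm up to a universal
constant. We do not know whether $\omega(\LOCC)\preceq\sqrt d$ for all $k$. If
so, one-way communication would be typically optimal within LOCC, up to a
constant, and the generic gap to $\SEP$ would have order $\sqrt{k\log k}$.

\subsection{Can the separable measurement be made explicit?}

Section \ref{sec:SEP} proves the existence of a good separable POVM by duality.
It would be interesting to construct one directly from the density
$\varphi(G)$.

\appendix
\section{Classical Gaussian estimates}

We use the following standard facts; see \cite{ABMB} for the first three and
\cite{Janson} for the last.

\paragraph{GUE matrices.} A GUE matrix of size $n$ satisfies
$\E\|G\|_\infty\simeq\sqrt n$, $\E\|G\|_2\simeq n$ and
$\E\|G\|_1\simeq n^{3/2}$.

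\paragraph{Maxima.} If $f_1,\dots,f_N$ are $\lambda$-Lipschitz functions of a
standard Gaussian vector, Gaussian concentration gives
\begin{equation}\label{eq:max}
\E\max_af_a\leq\max_a\E f_a+\lambda\sqrt{2\log N}.
\end{equation}

\paragraph{The Chevet--Gordon inequality.} Let $A$ be a set of unit vectors and
$A'$ a set of vectors of norm at most $r$, in two real Euclidean spaces. For
standard Gaussian vectors $G,g,g'$ in the appropriate spaces,
\begin{equation}\label{eq:chevet}
\E\sup_{a\in A,\,a'\in A'}\ip G{a\otimes a'}
\leq\E\sup_{a'\in A'}\ip{g'}{a'}+r\,\E\sup_{a\in A}\ip ga .
\end{equation}

\paragraph{Wiener chaos.} If $g,g'$ are jointly Gaussian standard variables
with correlation $r$, then $\E H_m(g)H_m(g')=m!\,r^m$. If $X$ lies in the
$m$-th Wiener chaos and $p\geq2$, then
$(\E|X|^p)^{1/p}\leq(p-1)^{m/2}(\E X^2)^{1/2}$ (hypercontractivity).

\medskip
We also use the following form of the net argument of \cite{AS}.

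\begin{lemma}\label{lem:multi}
Let $\phi$ be a real-multilinear map from a product of $n$ normed spaces, each
of real dimension at most $q$, to complex matrices. Suppose that
$\|\phi\|_2\leq1$ on the product of the unit balls. Then the supremum of
$|\Tr G\phi|$ over this product has mean at most $C\sqrt{nq\log(2n)}$.
\end{lemma}

\begin{proof}
Each unit ball has a $1/(2n)$-net with at most $(6n)^q$ points. Replacing the
variables one at a time shows that the supremum is at most twice the maximum
over the nets. Apply \eqref{eq:max}.
\end{proof}

\end{document}
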